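# Numerical validation of solutions of complementarity problems: Hardness arbitrarily close to the monotone case

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider tests that prove the existence of a solution of a nonlinear complementarity problem from enclosures of a function value and of a slope. Fix $\kappa\ge0$ and assume $\mathrm P\ne\mathrm{NP}$. We show that a polynomial time test of this kind can validate all strongly regular solutions whose reduced Jacobian is a $P_*(\kappa)$ matrix if and only if $\kappa=0$, which is the monotone case. The hard instances are sparse and well conditioned, but not strictly complementary. We also prove that, for each $\kappa>0$, it is coNP-hard to recognize any class of matrices that contains $P\cap P_*(\kappa)$ and for which feasibility of the linear complementarity problem implies solvability.

*Mathematics Subject Classification (2020):* 65G20, 90C33, 68Q17

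## 1 Introduction

Given a continuous mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^{\rm T}f(x)=0 .$$
For $f(x)=Mx+q$ this is the linear complementarity problem $\mathrm{LCP}(q,M)$. It is called feasible if $Mx+q\ge0$ for some $x\ge0$. A numerical method delivers an approximate solution. A validation test then tries to prove that an exact solution lies nearby, although $f$ can only be enclosed with finite accuracy.

For smooth equations, the test of Krawczyk and Moore [15,19] takes polynomial time and succeeds at every zero with nonsingular Jacobian, provided the data are accurate enough. Alefeld, Chen and Potra [1,2] carried this test over to complementarity problems by constructing a slope of $F(x)=\min(x,f(x))$. Their method can be applied at degenerate solutions, where $x_i=f_i(x)=0$ for some $i$. They proved that the slope of $F$ is nonsingular when the slope of $f$ is a $P$ matrix. Nonsingularity does not, however, ensure that the test succeeds. Later enclosures and error bounds that can be computed efficiently use additional structure, such as an $H$ matrix [3,7]. Tests based on the topological degree are more general, but come without a polynomial time bound [13].

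The counterpart of a nonsingular Jacobian for the NCP is Robinson's strong regularity [20]. One would therefore like a polynomial time test that succeeds at every strongly regular solution.

The known hardness results for matrix classes do not exclude such a test. Coxson [10] proved that recognizing $P$ matrices is coNP-complete, and Tseng [21] did the same for several other classes. The closest result we know is due to Ma, Végh and Vladu [16, Theorem 1.3]: every class between $P$ and $P_0$ is coNP-hard to recognize. But a validation test does not have to establish the $P$ property. It may use any weaker condition that implies existence, and there are many such conditions, not confined to $P_0$ [8]. To exclude all of them one has to show that $P$ matrices are hard to distinguish from matrices for which a solution may fail to exist.

We prove this for $P$ matrices that are as close to monotone as we please. For each fixed $\varepsilon>0$ there is a constant $C$ such that, among integer matrices with $\|M\|_2\le C$, it is NP-hard to distinguish those satisfying
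$$z^{\rm T}Mz+\varepsilon\sum_i|z_i(Mz)_i|\ \ge\ C^{-1}\|z\|_2^2\qquad\text{for all }z \tag{1.1}$$
from those for which some $\mathrm{LCP}(q,M)$ is feasible and unsolvable. For $\varepsilon=0$, condition (1.1) is strong monotonicity. For small $\varepsilon>0$ it implies that $M$ is a $P_*(\varepsilon)$ matrix, so that interior point methods solve each single rational $\mathrm{LCP}(q,M)$ in polynomial time [14].

It follows that, unless $\mathrm P=\mathrm{NP}$, no polynomial time test working from enclosures validates all strongly regular solutions. Within the scale of classes $P_*(\kappa)$, such a test exists for $\kappa=0$ and for no $\kappa>0$. This is a worst case statement. It relies on solutions with many degenerate indices and on data with some uncertainty, which may be exponentially small.

The paper is arranged as follows. Sect. 2 defines validation tests and draws some consequences from (1.1). Sect. 3 encodes a Boolean formula in a subspace. Sect. 4 turns the subspace into a matrix and contains the main result, Theorem 4.1. Sect. 5 gives a test for the monotone case and proves the threshold statement. We write $e$ for the vector of ones and use square brackets for interval vectors and matrices.

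## 2 Validation tests and nearly monotone matrices

We first recall some matrix classes [8,14]. A real square matrix $M$ belongs to

- $P$ if all its principal minors are positive, and $P_0$ if they are all nonnegative;
- $P_*(\kappa)$ if $(1+4\kappa)\Sigma_+(z)\ge\Sigma_-(z)$ for all $z$, where $\Sigma_\pm(z)=\sum_i\max\{\pm z_i(Mz)_i,0\}$;
- $Q$ if every $\mathrm{LCP}(q,M)$ is solvable, and $Q_0$ if every feasible one is;
- $R_0$ if $\mathrm{LCP}(0,M)$ has only the zero solution;
- $E_0$ (semimonotone) if for every nonzero $z\ge0$ there is an $i$ with $z_i>0$ and $(Mz)_i\ge0$.

Thus $P_*(0)$ consists of the monotone matrices, those with $z^{\rm T}Mz\ge0$ for all $z$. We use two classical characterizations [8, Sect. 3.3]: $M\in P$ if and only if $\Sigma_+(z)>0$ for all $z\ne0$, and if and only if every $\mathrm{LCP}(q,M)$ has exactly one solution.

**Definition 2.1** *The data of a validation problem are a rational point $x$, a rational radius $r>0$, and an interval vector $[w]$ and interval matrix $[J]$ with rational endpoints. Put $[x]=x+r[-e,e]$.*

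*A continuous function $f:[x]\to\mathbb R^n$ fits the data if $f(x)\in[w]$ and for every $y\in[x]$ there is a $J\in[J]$ with $f(y)-f(x)=J(y-x)$.*

*A test is an algorithm that accepts or rejects data. It is sound if, whenever it accepts, the NCP of every function fitting the data has a solution in $[x]$.*

Running time is measured in the binary length of the data. An example is the existence test in [2, Algorithm 1], used with the enclosure of [2, Remark 3.1] and any fixed rule for choosing the preconditioner.

Let $x^*$ be a solution at which $f$ is differentiable. Put $J^*=f'(x^*)$ and
$$\alpha=\{i:x_i^*>0\},\qquad \beta=\{i:x_i^*=f_i(x^*)=0\},\qquad \gamma=\{i:f_i(x^*)>0\}.$$
Following the characterization in [20], we call $x^*$ *strongly regular* if $J^*_{\alpha\alpha}$ is nonsingular and the *reduced Jacobian*
$$S^*=J^*_{\beta\beta}-J^*_{\beta\alpha}(J^*_{\alpha\alpha})^{-1}J^*_{\alpha\beta}$$
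is a $P$ matrix. An empty matrix has determinant one and norm zero, and belongs to all the classes above.

**Definition 2.2** *A strongly regular solution has size at most $\ell$ if $n\le\ell$, $\|J^*\|_\infty\le2^\ell$, and the following numbers are all at least $2^{-\ell}$: $x_i^*$ for $i\in\alpha$, $f_i(x^*)$ for $i\in\gamma$, $|\det J^*_{\alpha\alpha}|$, and the principal minors of $S^*$.*

*Data have accuracy $\eta$ for this solution if $f$ fits them and, for all $w\in[w]$ and $J\in[J]$,*
$$r\le\eta,\qquad\|x-x^*\|_\infty\le\eta r,\qquad\|w-f(x^*)\|_\infty\le\eta r,\qquad\|J-J^*\|_\infty\le\eta .$$

*A test validates a family of strongly regular solutions if there is a polynomial $\pi$ such that, for every $\ell$ and every member of size at most $\ell$, it accepts all data of accuracy $2^{-\pi(\ell)}$.*

This requirement is weak, since the test may ask for any polynomial number of correct digits.

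For $f(x)=Mx+q$, the slopes of $F$ constructed in [2, Lemmas 2.1 and 2.2] have the form $I-D+DM$, with $D$ diagonal and $0\le D_{ii}\le1$. Under (1.1) their condition numbers are bounded independently of the dimension.

**Lemma 2.1** *Let $M$ satisfy (1.1) with $0\le\varepsilon\le1/4$. Then $M\in P\cap P_*(\varepsilon)$. If also $\|M\|_2\le C$, then for every diagonal $D$ with entries in $[0,1]$,*
$$\|(I-D+DM)^{-1}\|_2\le2C(1+C). \tag{2.1}$$

*Proof.* Condition (1.1) reads
$$(1+\varepsilon)\Sigma_+(z)-(1-\varepsilon)\Sigma_-(z)\ge\|z\|_2^2/C .$$
Hence $\Sigma_+(z)\ge\|z\|_2^2/(2C)$, and $M\in P$. Since $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, we also have $M\in P_*(\varepsilon)$.

Let $y=Mz$ and $b=(I-D)z+Dy$. If $z_iy_i>0$, then $|b_i|\ge\min\{|z_i|,|y_i|\}$, and so $z_iy_i\le|b_i|(|z_i|+|y_i|)$. Therefore
$$\|z\|_2^2/(2C)\le\Sigma_+(z)\le(1+C)\|b\|_2\|z\|_2 ,$$
which gives (2.1). □

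## 3 The subspace of a formula

We use the following form of the PCP theorem [4], due to Feige [12, Sect. 2.1]. There are a constant $\theta\in(0,1)$ and a polynomial time algorithm that converts a Boolean formula $\varphi$ into a conjunction $\psi$ of $m\ge1$ clauses such that:

- each clause is a disjunction of literals of three distinct variables, and each variable occurs in at most five clauses;
- if $\varphi$ is satisfiable, so is $\psi$;
- if $\varphi$ is unsatisfiable, every assignment violates at least $\theta m$ clauses of $\psi$.

We also use expander graphs; see for example [11, Sect. 2]. For every $m$ one can construct in polynomial time a multigraph on $\{1,\dots,m\}$, with edge set $\mathcal E$ and degrees bounded by an absolute constant, such that
$$\sum_{\{u,v\}\in\mathcal E}(t_u-t_v)^2\ge\sum_v(t_v-\bar t\,)^2\qquad\text{for all }t\in\mathbb R^m . \tag{3.1}$$
Here $\bar t$ is the mean of the $t_v$. The constant one on the right is obtained by repeating each edge a fixed number of times.

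The vectors below are divided into blocks $c_v=(c_{va})_a$ of equal length. We call $c$ a *selection* if each block has one entry equal to one and all others zero.

**Lemma 3.1** *From $\varphi$ one can compute in polynomial time a symmetric positive semidefinite integer matrix $L_1$, acting on $m$ blocks of length seven, with the following properties. Its nonzero eigenvalues lie in $[1,C_0]$ for an absolute constant $C_0$, and its kernel $H_1$ satisfies:*

1. *For $c\in H_1$ the sum $\sum_ac_{va}$ does not depend on $v$.*
2. *If $\varphi$ is satisfiable, $H_1$ contains a selection.*
3. *If $\varphi$ is unsatisfiable, then for all $c\in H_1$,*
$$\sum_v\big(\|c_v\|_2^2-\|c_v\|_\infty^2\big)\ge\frac{\theta}{61}\|c\|_2^2. \tag{3.2}$$

*Proof.* Write truth values as $\pm1$. The blocks correspond to the clauses $v$ of $\psi$. The entries of block $v$ correspond to the seven assignments $a$ of its three variables that satisfy it. For each variable $j$ of $v$ put
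$$t_v=\sum_ac_{va},\qquad \xi_{vj}=\sum_aa_jc_{va}.$$
Define $L_1$ by
$$c^{\rm T}L_1c=\sum_{\{u,v\}\in\mathcal E}(t_u-t_v)^2+\sum_j\ \sum_{\substack{u<v\\ u,v\text{ contain }j}}(\xi_{uj}-\xi_{vj})^2 .$$
This matrix is integral and positive semidefinite, and its absolute row sums are bounded by an absolute constant $C_0$. Its kernel consists of the vectors for which $t_v=t$ and $\xi_{vj}=\xi_j$ do not depend on $v$. This proves part 1. The restrictions of a satisfying assignment to the clauses define a selection in the kernel, which proves part 2.

Next we bound the nonzero eigenvalues from below. Let $\bar\xi_j$ be the mean of the $\xi_{vj}$ over the clauses containing $j$. By (3.1) and the same inequality for complete graphs,
$$c^{\rm T}L_1c\ge\sum_v\Big((t_v-\bar t\,)^2+\sum_{j\text{ in }v}(\xi_{vj}-\bar\xi_j)^2\Big). \tag{3.3}$$
The map $c_v\mapsto(t_v,(\xi_{vj})_j)$ is given by a $4\times7$ matrix $W$ with columns $(1,a)$. If $a^0$ is the missing assignment and $w^0=(1,a^0)$, then $WW^{\rm T}=8I-w^0(w^0)^{\rm T}$, whose least eigenvalue is $4$. We can therefore change the image of $c_v$ into $(\bar t,(\bar\xi_j)_j)$ by a correction whose squared norm is at most the $v$th term of (3.3). The corrected vector lies in $H_1$. Thus $c^{\rm T}L_1c\ge\operatorname{dist}(c,H_1)^2$, and the nonzero eigenvalues are at least one.

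For part 3 let $c\in H_1$. Replacing $c$ by $-c$ if necessary, assume $t\ge0$. Let $a(v)$ be the index of an entry of largest modulus in block $v$, and put
$$\sigma_v=\Big(\sum_{b\ne a(v)}c_{vb}^2\Big)^{1/2}.$$
Assign $+1$ to variable $j$ if $\xi_j\ge0$, and $-1$ otherwise. If this assignment violates clause $v$, then it differs from $a=a(v)$ in some variable $j$. For that variable $a_j\xi_j\le0$, and so
$$t\le t-a_j\xi_j=\sum_{b\ne a}(1-a_jb_j)c_{vb}\le2\sqrt6\,\sigma_v .$$
At least $\theta m$ clauses are violated, so $\theta mt^2\le24\sum_v\sigma_v^2$. In every block we have $|c_{v,a(v)}|\le t+\sqrt6\,\sigma_v$. Consequently
$$\|c\|_2^2\le2mt^2+13\sum_v\sigma_v^2\le\frac{61}{\theta}\sum_v\sigma_v^2 .$$
This is (3.2). □

Inequality (3.2) says that the blocks are, on average, not concentrated on one entry. We need them to be spread over many entries, and we achieve this with tensor powers. Tensor powers are a standard way to amplify gaps in Hamming weight, see [5], and subspaces with a related spreading property are obtained from label cover problems in [6]. Here the quantity that is amplified is a conditional entropy. The last step of the proof is Massey's comparison of entropy with expected rank [18].

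**Lemma 3.2** *Let $0<\varepsilon\le1/4$. Let $k$ be the least integer with $\exp(k\theta/61-1)\ge1+3/\varepsilon$, and put $K=7^k$ and $N=m^k$. For fixed $\varepsilon$ one can compute in polynomial time a symmetric positive semidefinite integer matrix $L$, acting on $N$ blocks of length $K$, whose nonzero eigenvalues lie in $[1,kC_0]$ and whose kernel $H$ satisfies:*

1. *For $h\in H$ the sum $\sum_ah_{va}$ does not depend on $v$.*
2. *If $\varphi$ is satisfiable, $H$ contains a selection.*
3. *If $\varphi$ is unsatisfiable, then for all $h\in H$,*
$$\sum_v\sum_{a<b}\min\{h_{va}^2,h_{vb}^2\}\ge\frac3\varepsilon\|h\|_2^2. \tag{3.4}$$

*Proof.* Number the entries of each block of Lemma 3.1 from 1 to 7. Put
$$L=\sum_{j=1}^kI^{\otimes(j-1)}\otimes L_1\otimes I^{\otimes(k-j)} .$$
The blocks are indexed by $v=(v_1,\dots,v_k)$, and their entries by $a=(a_1,\dots,a_k)$, in any fixed order. The eigenvalues of $L$ are the sums of $k$ eigenvalues of $L_1$. This gives the eigenvalue bounds and $H=H_1^{\otimes k}$. Part 1 holds for products of vectors in $H_1$, and hence on $H$ by linearity. A tensor power of a selection is a selection, which proves part 2.

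For part 3 we write $\operatorname{Ent}$ for Shannon entropy with natural logarithms, and use its elementary properties [9]. First let $0\ne c\in H_1$, and choose a pair $(V,A)$ with probabilities $c_{va}^2/\|c\|_2^2$. A distribution whose largest probability is $p$ has entropy at least $-\ln p\ge1-p$. Applying this in each block and using (3.2), we get
$$\operatorname{Ent}(A\mid V)\ge\theta/61. \tag{3.5}$$

Now let $h\in H$ with $\|h\|_2=1$, and choose $(V,A)$ with probabilities $h_{va}^2$. If we fix all pairs $(v_l,a_l)$ with $l\ne j$, the remaining entries of $h$ form a vector in $H_1$. Hence (3.5) applies to each conditional distribution of $(V_j,A_j)$ given the other pairs. The chain rule, and the fact that conditioning does not increase entropy, yield
$$\operatorname{Ent}(A\mid V)=\sum_{j=1}^k\operatorname{Ent}(A_j\mid V,A_1,\dots,A_{j-1})\ge\sum_{j=1}^k\operatorname{Ent}\big(A_j\mid V,(A_l)_{l\ne j}\big)\ge\frac{k\theta}{61}.$$

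Sort each block by decreasing modulus, breaking ties arbitrarily. Let $Z\in\{0,\dots,K-1\}$ be the position of $A$ in block $V$. The entry in position $i$ supplies the minimum in the $i$ pairs that it forms with earlier entries. So the left side of (3.4) is the mean $\mu$ of $Z$.

Among distributions on the nonnegative integers with mean $\mu$, the geometric one has the largest entropy, namely
$$(1+\mu)\ln(1+\mu)-\mu\ln\mu\le1+\ln(1+\mu).$$
Therefore
$$k\theta/61\le\operatorname{Ent}(A\mid V)=\operatorname{Ent}(Z\mid V)\le\operatorname{Ent}(Z)\le1+\ln(1+\mu).$$
The choice of $k$ gives $\mu\ge3/\varepsilon$. □

## 4 The matrix of a formula

Let $L$, $H$, $N$ and $K$ be as in Lemma 3.2. The unknown $z=(c,p)$ of our complementarity problem consists of a vector $c=(c_{va})$ and one number $p_{vab}$ for each block $v$ and each pair $a<b$. We use the abbreviations
$$g_{vab}=g_{vba}=c_{va}-p_{vab}\quad(a<b),\qquad\|g\|_2^2=\sum_v\sum_{a<b}g_{vab}^2 .$$
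Define the integer matrix $M$ by
$$(Mz)_{va}=\sum_{b\ne a}g_{vab}+K(Lc)_{va},\qquad (Mz)_{vab}=c_{vb}-g_{vab}\quad(a<b). \tag{4.1}$$
Without the term containing $L$, its absolute row and column sums are at most $3K$. Hence
$$\|M\|_2\le K(3+kC_0). \tag{4.2}$$

The product belonging to the index $(v,a,b)$ is
$$z_{vab}(Mz)_{vab}=(c_{va}-g_{vab})(c_{vb}-g_{vab}). \tag{4.3}$$
To see the idea, take $g=0$. The sum of the products (4.3) over a block is then at least $-\|c_v\|_2^2/2$. The sum of their moduli is far larger than $\|c_v\|_2^2$ if the block is spread out. For a selection, on the other hand, all the products vanish.

**Lemma 4.1** *If $\varphi$ is unsatisfiable, then for all $z$,*
$$z^{\rm T}Mz+\varepsilon\sum_i|z_i(Mz)_i|\ge\frac{\|z\|_2^2}{4K}.$$

*Proof.* Write $c=h+d$ with $h\in H$ and $d\perp H$, so that $c^{\rm T}Lc\ge\|d\|_2^2$. Put
$$X=\|g\|_2^2+K\|d\|_2^2,\qquad Y=\sum_i|z_i(Mz)_i| .$$
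By (4.1) and (4.3),
$$\begin{aligned}z^{\rm T}Mz&=\sum_v\sum_{a<b}\big[(c_{va}-g_{vab})(c_{vb}-g_{vab})+g_{vab}(c_{va}+c_{vb})\big]+Kc^{\rm T}Lc\\&=\sum_v\sum_{a<b}c_{va}c_{vb}+\|g\|_2^2+Kc^{\rm T}Lc .\end{aligned}$$
We have $2\sum_{a<b}c_{va}c_{vb}=(\sum_ac_{va})^2-\|c_v\|_2^2$ and $K\ge2$. Hence
$$z^{\rm T}Mz\ge X-\tfrac12\|d\|_2^2-\tfrac12\|h\|_2^2\ge\tfrac34X-\tfrac12\|h\|_2^2. \tag{4.4}$$

For a pair $a<b$, apply the inequality $|h_{vi}|\le|c_{vi}-g_{vab}|+|g_{vab}|+|d_{vi}|$ to the index $i\in\{a,b\}$ for which $|c_{vi}-g_{vab}|$ is smaller. By (4.3) this gives
$$\min\{h_{va}^2,h_{vb}^2\}\le3\big(|z_{vab}(Mz)_{vab}|+g_{vab}^2+d_{va}^2+d_{vb}^2\big).$$
Sum over all blocks and pairs. Each $d_{va}^2$ occurs $K-1$ times, so (3.4) yields
$$\|h\|_2^2\le\varepsilon(X+Y). \tag{4.5}$$
From (4.4), (4.5) and $\varepsilon\le1/4$ we obtain
$$z^{\rm T}Mz+\varepsilon Y\ge(\tfrac34-\varepsilon)X+\tfrac12\|h\|_2^2\ge\tfrac12\big(\|g\|_2^2+\|c\|_2^2\big).$$
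Finally, $p_{vab}^2\le2c_{va}^2+2g_{vab}^2$ implies $\|z\|_2^2\le2K(\|g\|_2^2+\|c\|_2^2)$. □

**Lemma 4.2** *If $\varphi$ is satisfiable, then $\mathrm{LCP}(0,M)$ has a nonzero solution, and there is an integer vector $q$ for which $\mathrm{LCP}(q,M)$ has no solution.*

*Proof.* Let $s\in H$ be a selection, with $s_{v,a(v)}=1$. Take $c=s$ and $p_{vab}=s_{va}$. Then $g=0$, $(Mz)_{va}=0$ and $(Mz)_{vab}=s_{vb}$. Since $s_{va}s_{vb}=0$ for $a\ne b$, this is a nonzero solution of $\mathrm{LCP}(0,M)$.

Now put
$$q_{vab}=0,\qquad q_{v,a(v)}=-1,\qquad q_{va}=3N\quad(a\ne a(v)),$$
and suppose that $z=(c,p)$ solves $\mathrm{LCP}(q,M)$. The condition at the index $(v,a,b)$ is $\min\{c_{va}-g_{vab},\,c_{vb}-g_{vab}\}=0$. Hence
$$g_{vab}=\min\{c_{va},c_{vb}\}\ge0 .$$
The remaining conditions say that $c\ge0$, $y\ge0$ and $c^{\rm T}y=0$, where
$$y_{va}=\sum_{b\ne a}g_{vab}+K(Lc)_{va}+q_{va}.$$

Let $\Phi=\sum_v\sum_{a\ne a(v)}c_{va}$. Since $s^{\rm T}L=0$ and $g_{v,a(v),b}\le c_{vb}$, we have $0\le s^{\rm T}y\le\Phi-N$. Thus
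$$\Phi\ge N. \tag{4.6}$$

Let $t=\min_vc_{v,a(v)}$, attained in the block $u$, and put $c'=c-ts$. Then $0\le c'\le c$, so $(c')^{\rm T}y=0$. Let $d$ be the component of $c$ orthogonal to $H$. Using $g\ge0$ and $(c')^{\rm T}Lc=c^{\rm T}Lc\ge\|d\|_2^2$, we find
$$0=(c')^{\rm T}y\ge K\|d\|_2^2+3N\Phi-s^{\rm T}c'. \tag{4.7}$$

It remains to estimate $s^{\rm T}c'$. The vector $c'-d$ lies in $H$, so its block sums are equal. Each block sum of $d$ has modulus at most $\sqrt K\|d\|_2$. The sum of block $u$ of $c'$ is at most $\Phi$, because $c'_{u,a(u)}=0$. Hence every block sum of $c'$ is at most $\Phi+2\sqrt K\|d\|_2$. As $c'\ge0$, it follows that
$$s^{\rm T}c'\le N\Phi+2N\sqrt K\|d\|_2 .$$
Inserting this in (4.7) and using (4.6), we arrive at
$$0\ge\big(\sqrt K\|d\|_2-N\big)^2-N^2+2N\Phi\ge N^2 ,$$
a contradiction. □

**Theorem 4.1** *For every $\varepsilon\in(0,1/4]$ there are a constant $C\ge1$, bounded by a fixed power of $1/\varepsilon$, and a polynomial time algorithm that converts a Boolean formula $\varphi$ into a square integer matrix $M$ with $\|M\|_2\le C$ and the following properties.*

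1. *If $\varphi$ is unsatisfiable, then $M$ satisfies (1.1). In particular, $M\in P\cap P_*(\varepsilon)$, the bound (2.1) holds, and every $\mathrm{LCP}(q,M)$ has exactly one solution.*
2. *If $\varphi$ is satisfiable, then there is a $q$ for which $\mathrm{LCP}(q,M)$ is feasible and has no solution. Moreover, $M\notin R_0$.*

*Proof.* Put $C=K(4+kC_0)$. Since $k=O(\log(1/\varepsilon))$ and $K=7^k$, this is bounded by a fixed power of $1/\varepsilon$. Form the matrix (4.1). Decide by linear programming whether there is a $u\ge0$ with $Mu\ge e$.

If there is, output $M$. Every $\mathrm{LCP}(q,M)$ is then feasible, as a large multiple of $u$ shows. The claims follow from (4.2) and Lemmas 2.1, 4.1 and 4.2.

If there is not, then $\mathrm{LCP}(-e,M)$ is unsolvable, so $M\notin P$. By Lemmas 4.1 and 2.1, $\varphi$ is satisfiable. In this case output $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $q=(-1,1)^{\rm T}$ its LCP is feasible. It is unsolvable, because $z_1+1>0$ forces $z_2=0$, whereas feasibility needs $z_2\ge1$. Its homogeneous LCP has the solution $(1,0)^{\rm T}$. □

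**Corollary 4.1** *Let $\kappa>0$, and let $\mathcal C$ be any class of matrices with*
$$P\cap P_*(\kappa)\ \subseteq\ \mathcal C\ \subseteq\ Q_0\cup R_0\cup E_0 .$$
*Then deciding whether an integer matrix belongs to $\mathcal C$ is coNP-hard. This remains true when the moduli of the entries, and the number of nonzero entries in each row and column, are bounded by a constant depending only on $\kappa$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon=\min\{\kappa,1/4\}$. Fix an integer $B\ge4C$ and let $M'=\operatorname{diag}(M,\,BM-I)$.

Let $\varphi$ be unsatisfiable. For the matrix $BM-I$, the left side of (1.1) is at least $(B/C-1-\varepsilon)\|z\|_2^2\ge\|z\|_2^2$. Hence $M'$ satisfies (1.1), and $M'\in\mathcal C$ by Lemma 2.1.

Let $\varphi$ be satisfiable. Take $q$ from Theorem 4.1 and a nonzero solution $z$ of $\mathrm{LCP}(0,M)$. The right-hand side $(q,0)$ shows that $M'\notin Q_0$. The vector $(z,0)$ shows that $M'\notin R_0$. The vector $(0,z)$ shows that $M'\notin E_0$, since $((BM-I)z)_i=-z_i$ whenever $z_i>0$. Thus $M'\notin\mathcal C$.

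The last assertion holds because $M'$ is integral and $\|M'\|_2$ is bounded. □

In particular, unless $\mathrm P=\mathrm{NP}$, no condition on $M$ that can be checked in polynomial time holds for all $P$ matrices and guarantees solvability for all $q$. Since $P_0\subseteq E_0$, the corollary also contains the hardness statement of [16, Theorem 1.3].

*Remark 4.1* Polynomial growth of $C$ in $1/\varepsilon$ cannot be avoided unless $\mathrm P=\mathrm{NP}$. Indeed, if $\|M\|_2\le C<\varepsilon^{-1/2}$, then (1.1) implies that $M+M^{\rm T}$ is positive definite. This can be checked in polynomial time, and it excludes case 2 of the theorem.

## 5 Algorithm and the threshold for validation

We first give a test for the monotone case. Its ingredients are standard: Brouwer's theorem, and a bound for solutions of a monotone LCP of the kind given by Mangasarian [17]. We include it so that both sides of the threshold are proved under the same definitions. In this section $\|\cdot\|$ is the maximum norm.

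**Algorithm 1** Let $w$ and $J$ be the midpoints of $[w]$ and $[J]$. Put $\omega=\|\operatorname{rad}[w]\|+r\|\operatorname{rad}[J]\|$, where rad denotes the componentwise radius. Reject if one of the following steps cannot be carried out.

1. Put $\alpha=\{i:x_i>r\}$ and $\gamma=\{i\notin\alpha:w_i>\omega+r(1+\|J\|)\}$. Let $\beta$ contain the other indices. Define $\bar x$ by $\bar x_\alpha=x_\alpha$ and $\bar x_{\beta\cup\gamma}=0$.
2. Compute $S=J_{\beta\beta}-J_{\beta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\beta}$ and $\nu=1+(1+\|J\|)\|J_{\alpha\alpha}^{-1}\|$.
3. Find the least $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge r/2$ for which $S'=S+\delta I$ has a positive definite symmetric part.
4. Find $u$ minimizing $e^{\rm T}u$ subject to $u\ge0$ and $S'u\ge e$. Put $\mu=u^{\rm T}S'u$.
5. Put $\zeta=\|x-\bar x\|$ and $\rho=\|w_{\alpha\cup\beta}\|+\|J\|\zeta+\omega+\delta(r+\zeta)$. Accept if and only if
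$$\zeta+\nu^2(1+6\mu)\rho\le r. \tag{5.1}$$

Let $\mathcal F(\kappa)$ be the family of strongly regular solutions with $S^*\in P_*(\kappa)$. All strictly complementary strongly regular solutions belong to $\mathcal F(0)$, since for them $\beta$ is empty.

**Proposition 5.1** *Algorithm 1 is sound, runs in polynomial time, and validates $\mathcal F(0)$.*

*Proof.* The algorithm uses only rational linear algebra and one linear program, so it runs in polynomial time.

1) Every $\mathrm{LCP}(b,S')$ has a unique solution $v$, and $v$ depends continuously on $b$, because $S'$ is strongly monotone. We claim that
$$\|v\|_1\le6\mu\|b\|. \tag{5.2}$$
If $b=0$, then $v=0$. Otherwise put $t=\|b\|$ and $v'=2tu$, so that $S'v'+b\ge te$. Expanding $(v-v')^{\rm T}\big((S'v+b)-(S'v'+b)\big)\ge0$ gives
$$t\|v\|_1\le v^{\rm T}(S'v'+b)\le(v')^{\rm T}(S'v'+b)\le4t^2\mu+2t^2e^{\rm T}u .$$
Since $e^{\rm T}u\le\mu$, this proves (5.2).

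2) Suppose that the algorithm accepts and that $f$ fits the data. For $y\in[x]$ we have $\|f(y)-w-J(y-x)\|\le\omega$. Therefore $y_\alpha>0$ and $f_\gamma(y)>0$ on $[x]$. Moreover, the continuous functions
$$\Delta_\alpha(y)=\big(f(y)-J(y-\bar x)\big)_\alpha,\qquad\Delta_\beta(y)=\big(f(y)-J(y-\bar x)\big)_\beta-\delta y_\beta$$
have norm at most $\rho$.

Define $T(y)=\bar x+z$ as follows. Let $z_\gamma=0$, let $z_\beta$ solve $\mathrm{LCP}(b,S')$ with $b=\Delta_\beta(y)-J_{\beta\alpha}J_{\alpha\alpha}^{-1}\Delta_\alpha(y)$, and let
$$z_\alpha=-J_{\alpha\alpha}^{-1}\big(J_{\alpha\beta}z_\beta+\Delta_\alpha(y)\big).$$
Then $\|b\|\le\nu\rho$, and (5.2) gives $\|z\|\le\nu^2(1+6\mu)\rho$. By (5.1), the continuous map $T$ sends $[x]$ into itself, so it has a fixed point $y$. At this point $f_\alpha(y)=0$, $y_\gamma=0$, $y_\beta=z_\beta$ and $f_\beta(y)=S'z_\beta+b$. Hence $y$ solves the NCP, and the test is sound.

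3) Consider a member of $\mathcal F(0)$ of size at most $\ell$, and data of accuracy $\eta=2^{-\pi(\ell)}$. We write $B$ for various bounds of the form $2^{\operatorname{poly}(\ell)}$ that do not depend on $\pi$. The following statements hold once $\pi$ is large enough.

We have $\omega\le2\eta r$ and $r\le\eta$. The components of $x$ and $w$ are within $\eta r$ of those of $x^*$ and $f(x^*)$, which are either zero or at least $2^{-\ell}$. So step 1 finds the index sets of $x^*$, and $\zeta\le\eta r$ and $\|w_{\alpha\cup\beta}\|\le\eta r$.

By Cramer's rule, $\|(J^*_{\alpha\alpha})^{-1}\|\le B$. Hence $J_{\alpha\alpha}$ is nonsingular, $\nu\le B$ and $\|S-S^*\|_2\le B\eta$. As $S^*$ is monotone, step 3 gives $\delta\le B\eta$.

The solution $u^*$ of $\mathrm{LCP}(-2e,S^*)$ satisfies $\|u^*\|_1\le B$, by Cramer's rule on its support. Thus $S'u^*\ge e$, step 4 succeeds, and $\mu\le B$. The left side of (5.1) is now at most $B\eta r\le r$, and the algorithm accepts. □

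**Theorem 5.1** *Let $\kappa\ge0$ be fixed, and let tests and validation be understood as in Definitions 2.1 and 2.2.*

1. *If $\kappa=0$, a sound polynomial time test validates $\mathcal F(\kappa)$.*
2. *If $\kappa>0$ and a sound polynomial time test validates $\mathcal F(\kappa)$, then $\mathrm P=\mathrm{NP}$.*
3. *If $\kappa>0$ and a sound nondeterministic polynomial time test validates $\mathcal F(\kappa)$, then $\mathrm{NP}=\mathrm{coNP}$.*

*Parts 2 and 3 remain true if soundness and validation are required only for affine functions.*

*Proof.* Part 1 is Proposition 5.1. Let $\kappa>0$, and suppose that a sound test validates $\mathcal F(\kappa)$ with the polynomial $\pi$. We may assume that $\pi$ has positive integer coefficients.

Given $\varphi$, compute the matrix $M$ of Theorem 4.1 for $\varepsilon=\min\{\kappa,1/4\}$, and let $n$ be its order. Put $\ell=n+\|M\|$ and $\eta=2^{-\pi(\ell)}$. Run the test on the data
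$$x=0,\qquad r=\eta,\qquad[w]=\eta^2[-e,e],\qquad[J]=[M,M]. \tag{5.3}$$
Their length is polynomial in that of $\varphi$.

If $\varphi$ is unsatisfiable, consider $f(y)=My$ and $x^*=0$. All indices belong to $\beta$, and $S^*=M\in P\cap P_*(\kappa)$. The principal minors of $M$ are positive integers, so this solution has size at most $\ell$. The data (5.3) have accuracy $\eta$ for it. Hence the test accepts.

If $\varphi$ is satisfiable, take $q$ from Theorem 4.1. For small $\lambda>0$ the function $f(y)=My+\lambda q$ fits (5.3). Its NCP has no solution, since a solution $y$ would give the solution $y/\lambda$ of $\mathrm{LCP}(q,M)$. Hence the test does not accept.

The test therefore accepts exactly when $\varphi$ is unsatisfiable. This places unsatisfiability in P in the deterministic case, and in NP in the nondeterministic case. □

Part 3 means that the obstacle remains if the solver is given unlimited time to prepare a short certificate for the test.

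*Remark 5.1* The obstacle is computational. If $\varphi$ is unsatisfiable, the functions fitting (5.3) are $My+q$ with $\|q\|\le\eta^2$. By (2.1), each has a solution of norm at most $2C(1+C)\sqrt n\,\eta^2$, which is below $r$ for small $\eta$. So the data do imply the assertion to be validated.

Further enclosures of finite accuracy, such as those of higher derivatives or of the ranges of $y_i-f_i(y)$, would not help. The two functions in the proof differ by a constant that can be taken arbitrarily small.

*Remark 5.2* In [2] the centre $x$ is positive and the value $f(x)$ is treated as exact. Parts 2 and 3 also hold for tests restricted to such data, if soundness is required for all continuous functions.

To see this, note that $Me=0$ would already show that $\varphi$ is satisfiable, so assume $Me\ne0$. Replace (5.3) by
$$x=\frac{\eta^2}{1+\|M\|}\,e,\qquad r=\eta,\qquad[w]=[Mx,Mx],\qquad[J]_{ij}=M_{ij}+[-\eta/n,\eta/n].$$
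For unsatisfiable $\varphi$ these data again have accuracy $\eta$ for $f(y)=My$ and $x^*=0$. For satisfiable $\varphi$ consider
$$f(y)=My+\lambda\min\{\|y-x\|,\tau\}\,q,\qquad0<\lambda\le\frac{\eta}{n\|q\|},\quad\tau>0 .$$
This function fits the data: a slope is obtained by changing one column $j$ of $M$, where $|y_j-x_j|=\|y-x\|$. For small $\tau$ there is no solution with $\|y-x\|\le\tau$, since there $y>0$ and $f(y)\ne0$. Elsewhere $f(y)=My+\lambda\tau q$, and there is no solution either.

Some uncertainty in the data is essential for part 3. If $M$ and $q$ are rational and given exactly, a solvable $\mathrm{LCP}(q,M)$ has a rational solution of polynomial length, and this solution is its own certificate.
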